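\documentclass[10pt]{article}

\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\D}{\ensuremath{\mathcal{D}}}
\newcommand{\T}{\ensuremath{\mathcal{T}}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bs}{\backslash}
\newcommand{\nb}{\mathrm{nb}}
\newcommand{\polylog}{\mathop{\mathrm{polylog}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{clm}[thm]{Claim}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lmma}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Cut Vertices Cannot Be Found Deterministically\\ in $O(\D)$ CONGEST Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pritchard and Thurimella showed that a network of diameter $\D$ with $n$
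vertices and $O(\log n)$-bit messages can find its cut edges and cut pairs in
$O(\D)$ rounds. They asked for a proof that this is impossible for cut
vertices. We give such a proof for deterministic algorithms. For
$8 \le \D \le n^{1/50}$, every deterministic cut vertex algorithm needs
\[
\Omega\Bigl(\D \cdot \min\Bigl\{\D,\ \log\frac{\log n}{\log \D}\Bigr\}\Bigr)
\]
rounds on some $n$-vertex graph of diameter at most $\D$. This is
$\Omega(\D \log\log n)$ when, for example, $\D = \log^{\Theta(1)} n$.

We also give a deterministic algorithm, and the two results meet in a
threshold: for a diameter bound $\D$ that tends to infinity with $n$,
deterministic $O(\D)$ time is possible if and only if $\D = n^{\Omega(1)}$. A
randomized algorithm of Parter and Petruschka can be run in $O(\D)$ time once
$\D$ exceeds a fixed power of $\log n$, so from that point up to $n^{o(1)}$,
randomness provably saves time. Whether randomized $O(\D)$ time is possible at
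smaller diameters remains open.
\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a connected undirected graph $G=(V,E)$ with $n$ vertices, diameter at
most $\D$ and maximum degree at most $\Delta$. Pritchard and Thurimella
\cite{PT11} studied three kinds of \emph{small cut} in $G$:
\begin{itemize}
\item a \emph{cut edge}, which is an edge whose removal disconnects $G$;
\item a \emph{cut pair}, which is a minimal disconnecting set of two edges;
\item a \emph{cut vertex}, which is a vertex whose removal disconnects $G$.
\end{itemize}
By sampling the cycle space, they let a network find all of its cut edges and
cut pairs in $O(\D)$ rounds, which is optimal. For cut vertices the same method
takes $O(\D+\Delta/\log n)$ rounds. They closed by asking whether their cut
pair and cut vertex algorithms have deterministic analogues, and whether one
can rule out $O(\D)$ time for cut vertices. We show that no deterministic
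algorithm finds cut vertices in $O(\D)$ time.

The main idea is to build an edge whose presence the network is slow to notice.
We call it a \emph{switch}. A switch is a subnetwork with two configurations.
One keeps two groups of vertices apart and the other connects them, yet for a
certain time both cause exactly the same messages to cross the boundary of the
subnetwork. A path of length $2L+1$ whose middle edge is optional is a switch
that stays hidden for $L$ rounds. We show that many switches hidden for $jL$
rounds can be assembled into one that is hidden for $(j+1)L$ rounds, and that
this increases the radius of the network by only one. After $r$ such steps the
diameter is $O(L+r)$, while the answer is hidden for more than $rL$ rounds.

{\bf The Distributed Model.} We use the $\mathcal{CONGEST}$ model \cite{Pel00}.
Each vertex is a processor that starts out knowing its own $O(\log n)$-bit ID
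and those of its neighbours. It may also know $n$ and the bounds $\D$ and
$\Delta$, and one vertex is marked as the leader. In each synchronous round, a
vertex sends a $b$-bit string along each incident edge and then updates its
state from the strings it receives. Local computation is free. Unless we say
otherwise, $b=\Theta(\log n)$. (Short or absent messages can be encoded using
one more bit.) A cut vertex algorithm ends with every vertex knowing whether it
is a cut vertex. Logarithms are base 2 by default, and $[N]=\{1,\dotsc,N\}$.

\subsection{Existing Results}
{\bf Edge Cuts.} The $O(\D)$ bounds of \cite{PT11} for edge cuts do not depend
on randomness in an essential way. A deterministic $O(\D)$-time cut edge
algorithm is noted in that paper, and Daga \cite{Dag20} finds minimum cuts of
two edges deterministically in $O(\D)$ time.

{\bf Cut Vertices.} Thurimella \cite{Thu97} gave a deterministic algorithm with
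time $O(\D+\sqrt n\log^* n)$, and Parter \cite{Par19} obtained time polynomial
in $\D$ and $\Delta$. Parter and Petruschka \cite{PP22} used the graph sketches
of \cite{AGM12} to get a randomized algorithm with time $\D\polylog n$. This
answers the question of \cite{PT11} for randomized algorithms up to
polylogarithmic factors. Larger vertex cuts are treated in
\cite{Par19,PP22,JM23}.

{\bf Lower Bounds.} We know of no earlier lower bound for cut vertices beyond
$\Omega(\D)$, even a deterministic one. Most $\mathcal{CONGEST}$ lower bounds
come from two-party communication (e.g.\ \cite{DHK12,CKP17}), and the usual
reduction across a fixed cut is of no use here. Suppose that $c$ edges join the
two sides. To test a vertex $\rho$, each party needs to say little more than
which of its boundary vertices are connected within its side of $G\bs\rho$.
That takes $O(c\log n)$ bits, which the cut carries in $O(1)$ rounds.

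\subsection{Our Contributions}
{\bf Lower Bound.} For $8\le\D\le n^{1/50}$, deterministic algorithms need
$\Omega(\D\min\{\D,\log(\log n/\log\D)\})$ rounds to find cut vertices
(Corollary \ref{cor:asym}). The bound is $\omega(\D)$ throughout the range
$\omega(1)\le\D\le n^{o(1)}$. It holds even if just one designated vertex has
to be classified. Theorem \ref{thm:main} gives an explicit version in terms of
$\Delta$ and $b$.

{\bf Upper Bound.} We find all cut vertices deterministically in
$O(\D+\D\log\Delta/\log(2+\D/\log n))$ rounds (Theorem \ref{thm:upper}). This
is always $O(\D\log n)$. The algorithm is a short combination of known tools,
and its purpose is to show where the lower bound must stop.

{\bf Thresholds.} If $\D\to\infty$, then deterministic $O(\D)$ time is possible
exactly when $\D=n^{\Omega(1)}$. If degrees are bounded by $\Delta$ and
$\D\ge\log^2 n$, then it is possible exactly when $\Delta=\D^{O(1)}$ (Corollary
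\ref{cor:threshold}).

{\bf Randomness.} With pipelining, the algorithm of \cite{PP22} takes
$O(\D+\polylog n)$ rounds. So for a suitable constant $c$ and
$\log^c n\le\D\le n^{o(1)}$, the randomized complexity is $O(\D)$ and the
deterministic complexity is $\omega(\D)$. In that range our restriction to
deterministic algorithms cannot be removed. For smaller $\D$ we do not settle
the randomized question. Table \ref{tab} collects the bounds.

\begin{table}[ht]
\begin{center}
\begin{tabular}{ccc}
\hline\hline
 & Type & Time\\
\hline
\cite{Thu97} & Deterministic & $O(\D+\sqrt n\log^* n)$\\
\cite{PT11} & Randomized & $O(\D+\Delta/\log n)$\\
\cite{PP22}, pipelined & Randomized & $O(\D+\polylog n)$\\
Theorem \ref{thm:upper}\dag & Deterministic & $O(\D+\D\log\Delta/\log(2+\D/\log n))$\\
Corollary \ref{cor:asym}\dag & Deterministic & $\Omega(\D\min\{\D,\log(\log n/\log\D)\})$ for $8\le\D\le n^{1/50}$\\
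\hline\hline
\end{tabular}
\caption{Rounds needed to find cut vertices. New results are marked \dag.}\label{tab}
\end{center}
\end{table}

\subsection{Other Related Work}
The closest techniques come from \emph{distributed sketching}, in which each
vertex sends one message to a referee who must decide whether the graph is
connected. Nelson and Yu \cite{NY19} and Yu \cite{Yu21} introduced hard
instances with many \emph{centres}. Each centre has some private neighbours and
some neighbours in a small shared set. Robinson and Tan \cite{RT26} used such
instances to prove that deterministic sketches need $\Omega(n^{1/3})$ bits.
They give each centre two neighbourhoods with the same message, and observe
that the shared vertices are too few to report what all the centres do.

Section \ref{sec:layers} uses that instance and that counting idea. The
one-message bound does not itself carry over to a network, where vertices get
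feedback and can relay what they know through their neighbours. Our additions
are a form of the argument that tolerates feedback and returns objects of the
same kind as it consumes, and a network in which it can be iterated. The tool
in Section \ref{sec:spread} is the standard one of spread families
\cite{GPW17,ALWZ21}, and a related lemma appears in \cite{Yu21}.

Much larger gaps between deterministic and randomized $\mathcal{CONGEST}$ time
are known for problems that encode string equality \cite{CKP17}. For another
problem that resists two-party reductions, triangle detection, Assadi and
Sundaresan \cite{AS25} proved the first super-constant lower bound by an
information-theoretic round elimination.

\subsection{Organization of the Paper}
Section \ref{sec:spread} proves two facts about spread families. Section
\ref{sec:layers} isolates one step of the induction as a combinatorial lemma
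that does not mention networks. Section \ref{sec:lower} builds the network and
proves the lower bound. Section \ref{sec:upper} contains the upper bounds and
the thresholds, and Section \ref{sec:future} lists open problems.

\section{Preliminaries on Spread Families}\label{sec:spread}
Let $d\ge2$ and let $C_1,\dotsc,C_d$ be disjoint sets of size $q$, called
\emph{columns}. A \emph{transversal} is an element of
$C_1\times\dotsb\times C_d$. A \emph{partial transversal} with domain
$I\subseteq[d]$ picks one element of $C_i$ for each $i\in I$. We identify both
with the sets of their entries. Informally, a core of a family of transversals
fixes a few entries so that the remaining ones are close to unconstrained.

\begin{defn}\label{defn:core}
Let $F$ be a set of transversals. A partial transversal $c$ with domain $I$ is
a \emph{core} of $F$ if $1\in I$, $I\ne[d]$, and there is a nonempty
$F'\subseteq F$ with the following properties. Every member of $F'$ extends
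$c$. For each $J\subseteq[d]\bs I$ and each partial transversal $e$ with domain
$J$, at most a $(2/q)^{|J|}$ fraction of $F'$ extends $e$.
\end{defn}

\begin{prop}\label{prop:core}
At most $2^{1-d}q^d$ members of $F$ extend no core of $F$.
\end{prop}
\begin{proof}
Fix $x\in C_1$. Let $F_x$ consist of the members of $F$ that have first entry
$x$ and extend no core, and suppose $F_x\neq\varnothing$. For a partial
transversal $c$ whose domain $I$ contains 1, let $w(c)$ be $(q/2)^{|I|}$ times
the number of members of $F_x$ that extend $c$. Choose $c$ to maximize $w$, and
let $F'$ be the nonempty set of members of $F_x$ that extend it. The inequality
$w(c\cup e)\le w(c)$ is exactly the last condition of Definition
\ref{defn:core}. Since $c$ cannot be a core, its domain must be $[d]$.
Comparing $c$ with the partial transversal $\{x\}$ gives
$(q/2)|F_x|\le w(c)=(q/2)^d$. Now sum over the $q$ choices of $x$.
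\end{proof}

Next we show that a core can be completed inside small random subsets of the
columns. It matters that the size of these subsets does not depend on $q$.

\begin{prop}\label{prop:hit}
Let $c$ be a core of $F$ with domain $I$, and let $\ell$ be a positive integer
with $3d\ell\le q$. Choose independent uniformly random subsets
$Z_i\subseteq C_i$ of size $3d\ell$. With probability at least $1-2^{-\ell}$,
some $z\in F$ extends $c$ and has $z_i\in Z_i$ for all $i\notin I$.
\end{prop}
\begin{proof}
First let $\ell=1$. Put $\gamma=3d/q$ and $J_0=[d]\bs I$, and take $F'$ from
Definition \ref{defn:core}. Call $z\in F'$ \emph{captured} if $z_i\in Z_i$ for
all $i\in J_0$. Let $W$ be $\gamma^{-|J_0|}$ times the fraction of $F'$ that is
captured, so $\mathrm{E}[W]=1$. Two distinct elements of $C_i$ both lie in
$Z_i$ with probability at most $\gamma^2$. Hence two members of $F'$ that agree
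in exactly $A$ coordinates of $J_0$ are both captured with probability at most
$\gamma^{2|J_0|-A}$. Taking these members $z,z'$ independently and uniformly
from $F'$, we get
\[
\mathrm{E}[W^2]\le \mathrm{E}[\gamma^{-A}]
\le\sum_{J\subseteq J_0}\gamma^{-|J|}\Pr[z,z'\textrm{ agree on }J]
\le\Bigl(1+\frac{2}{\gamma q}\Bigr)^{|J_0|}\le e^{2/3}<2 .
\]
By the Cauchy--Schwarz inequality, $\Pr[W>0]\ge 1/\mathrm{E}[W^2]>1/2$.

For general $\ell$, generate $Z_i$ by taking the union of $\ell$ independent
random subsets of size $3d$ and adding random elements until the size is
$3d\ell$. This gives $\ell$ independent trials of the experiment above.
\end{proof}

\section{Layered Protocols}\label{sec:layers}
The next definition captures what a network can do in $L$ consecutive rounds.
There are several graphs, one per \emph{layer}, on a common set of
\emph{parties}. One should picture each party as a head with one subordinate
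per layer. The subordinate knows the party's neighbourhood in that layer and
holds a short conversation with the head. We write $\nb(u,H)$ for the set of
neighbours of $u$ in a graph $H$.

\begin{defn}
Let $U$ and $\Lambda$ be nonempty finite sets of parties and layers. An
\emph{input} is a tuple $\bH=(H_g)_{g\in\Lambda}$ of simple graphs on $U$. A
\emph{layered protocol of cost $\beta$} specifies, for all $u\in U$ and
$g\in\Lambda$, a \emph{transcript} $\tau_{u,g}(\bH)\in\{0,1\}^\beta$ for each
input $\bH$, and a family $F_{u,g}(\theta)$ of subsets of $U\bs\{u\}$ for each
$\theta\in\{0,1\}^\beta$. These must satisfy the following for every party $u$
and all inputs $\bH,\bH'$.
\begin{itemize}
\item[(P1)] $\nb(u,H_g)\in F_{u,g}(\tau_{u,g}(\bH))$ for all $g$.
\item[(P2)] If $\nb(u,H'_g)\in F_{u,g}(\tau_{u,g}(\bH))$ for all $g$, then
$\tau_{u,g}(\bH')=\tau_{u,g}(\bH)$ for all $g$.
\end{itemize}
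\end{defn}

For an integer $\beta\ge500$ we set
\[
d=2\beta+3,\qquad \ell=\beta(d+3)+2,\qquad a=3d\ell,\qquad m=(2da+2)\beta,
\qquad k(\beta)=m+d(m+a).
\]
Then $d+1\le3\beta$, $\ell\le3\beta^2$, $a\le27\beta^3$ and $m\le164\beta^5$,
so $k(\beta)\le500\beta^6\le\beta^7$.

The lemma below divides the parties into \emph{teams} and turns every layer
into an undetectable optional connection between two teams. All layers use the
same teams, and they can be turned on and off independently.

\begin{lmma}\label{lmma:teams}
Consider a layered protocol of cost $\beta\ge500$ with
$|U|\,|\Lambda|\le2^\beta$ and $|U|=\kappa\cdot k(\beta)$, where $\kappa\ge2$
is an integer. Assign to each layer $g$ two distinct indices
$p_g,p'_g\in[\kappa]$. Then there are a partition of $U$ into teams
$Q_1,\dotsc,Q_\kappa$ of size $k(\beta)$, and graphs $H^0_g,H^1_g$ on $U$ for
each layer $g$, such that:
\begin{itemize}
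\item[(a)] the connected components of $H^0_g$ are the teams;
\item[(b)] $H^0_g$ and $H^1_g$ differ only in edges inside
$Q_{p_g}\cup Q_{p'_g}$, and $H^1_g$ has an edge between these two teams;
\item[(c)] each $\tau_{u,g}$ takes the same value on all of the inputs
$(H_f^{\sigma(f)})_{f\in\Lambda}$ with $\sigma\in\{0,1\}^\Lambda$.
\end{itemize}
\end{lmma}

\begin{proof}
Split $U$ arbitrarily into a set $P$ of $\kappa m$ \emph{centres} and $d$
columns of size $q=\kappa(m+a)$. For a centre $u$, let $F^*_{u,g}(\theta)$ be
the set of transversals that belong to $F_{u,g}(\theta)$.

{\bf Dealing the columns.} In each column, independently and uniformly at
random, deal one element to each centre and $a$ elements to each index
$p\in[\kappa]$. Centre $u$ receives a uniformly random transversal $z^u$, whose
entries we call its \emph{private} parties. Index $p$ receives a set $Z^p$ of
$da$ \emph{anchors}. Consider two events.
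\begin{itemize}
\item[(E1)] For all $u\in P$, $g$ and $\theta$: if $z^u\in F^*_{u,g}(\theta)$,
then $z^u$ extends a core of $F^*_{u,g}(\theta)$.
\item[(E2)] For all $u\in P$, $g$, $\theta$ and $p$: every core of
$F^*_{u,g}(\theta)$ extends to a member of $F^*_{u,g}(\theta)$ whose remaining
entries all lie in $Z^p$.
\end{itemize}
There are at most $2^{2\beta}$ triples $(u,g,\theta)$. By Proposition
\ref{prop:core}, (E1) fails with probability at most $2^{2\beta+1-d}=1/4$.
There are at most $(q+1)^d\le2^{\beta d}$ partial transversals and at most
$2^\beta$ indices $p$. By Proposition \ref{prop:hit}, (E2) fails with
probability at most $2^{\beta(d+3)-\ell}=1/4$. Fix a deal for which both hold.

{\bf Fixing the transcripts of the centres.} Let $\bH^*$ be the input in which
every layer joins each centre $u$ to the entries of $z^u$ and has no other
edges. Write $\theta_{u,g}=\tau_{u,g}(\bH^*)$. By (P1) and (E1), $z^u$ extends
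a core $c_{u,g}$ of $F^*_{u,g}(\theta_{u,g})$. By (E2), for each $p$ we can
choose a transversal
\[
S_{u,g}(p)\in F_{u,g}(\theta_{u,g})
\]
that consists of $c_{u,g}$ together with some anchors from $Z^p$. The domain of
a core is neither empty nor all of $[d]$, so $S_{u,g}(p)$ contains at least one
private party of $u$ and at least one anchor.

An \emph{assignment} is a map $y:P\to[\kappa]$ that takes each value exactly
$m$ times. Fix a path through the entries of each $z^u$ and a path through the
elements of each $Z^p$. Let $H_g(y)$ consist of these paths and the edges from
each centre $u$ to $S_{u,g}(y(u))$, and let $\bH(y)=(H_g(y))_g$. In every
layer, the components of $H_g(y)$ are the sets
\[
Q_p(y)=Z^p\cup\bigcup_{u:\,y(u)=p}(\{u\}\cup z^u),
\]
each of size $da+m(d+1)=k(\beta)$. Applying (P2) to $\bH^*$ and $\bH(y)$ shows
that
\begin{equation}\label{eq:centres}
\tau_{u,g}(\bH(y))=\theta_{u,g}\quad\textrm{for every centre $u$, layer $g$ and
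assignment $y$.}
\end{equation}

{\bf Fixing the transcripts of the anchors.} For a layer $g$, write
$A_g=Z^{p_g}\cup Z^{p'_g}$. The \emph{$g$-signature} of $y$ is the list of
transcripts $\tau_{w,g}(\bH(y))$ for $w\in A_g$, which has $2da\beta$ bits.
Call assignments $y,y'$ \emph{$g$-equivalent} if
$\{y(u),y'(u)\}=\{p_g,p'_g\}$ whenever $y(u)\ne y'(u)$. Each equivalence class
has $\binom{2m}{m}\ge2^m$ members. At most $2^{2da\beta}$ of them have a
$g$-signature shared by no other member of the class. So the fraction of all
assignments that are unique in this sense is at most
$2^{2da\beta-m}=2^{-2\beta}$.

Since there are at most $2^\beta$ layers, some assignment $y$ is unique for
none of them. For each $g$, choose $y_g\ne y$ that is $g$-equivalent to $y$ and
has the same $g$-signature. Put
\[
Q_p=Q_p(y),\qquad H^0_g=H_g(y),\qquad H^1_g=H_g(y_g).
\]

{\bf Checking the conclusions.} We have already seen (a). The graphs $H^0_g$
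and $H^1_g$ differ only in edges between $A_g$ and centres $u$ with
$y(u)\ne y_g(u)$. At least one such centre exists. Each one lies in one of the
teams $Q_{p_g},Q_{p'_g}$ and is adjacent in $H^1_g$ to an anchor of the other.
This gives (b).

For (c), by (P2) it is enough to show that, for all $w\in U$ and $g\in\Lambda$,
the family $F_{w,g}(\tau_{w,g}(\bH(y)))$ contains both $\nb(w,H^0_g)$ and
$\nb(w,H^1_g)$. It contains the first by (P1). For the second there are three
cases. If $w$ is a centre, use \eqref{eq:centres} and the choice of
$S_{w,g}(y_g(w))$. If $w\in A_g$, then
$\tau_{w,g}(\bH(y))=\tau_{w,g}(\bH(y_g))$ because the signatures agree, and we
apply (P1) to $\bH(y_g)$. Every other party has the same neighbours in $H^1_g$
as in $H^0_g$.
\end{proof}

\section{Lower Bounds on Deterministic Time}\label{sec:lower}
Until Section \ref{sec:conseq}, fix integers $L,r\ge1$ and $b\ge250$ such that
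\[
n_0:=(2Lb)^{40^r}\le2^b,
\]
and fix a deterministic algorithm with $b$-bit messages. We use the usual bound
on the speed of information.

\begin{fact}\label{fact:speed}
A message sent by $v$ in round $t+1$ cannot influence any message sent in
rounds up to $t+L$ by a vertex at distance at least $L$ from $v$.
\end{fact}

\subsection{The Network}
Put $s_0=1$, and for $j\ge1$ put
\[
\beta_j=2Lb\,s_{j-1},\qquad s_j=s_{j-1}\,k(\beta_j).
\]
Let $N=2s_r$ and $M=\binom N2$. Let $\T$ be the complete $M$-ary tree of height
$r+1$, with leaves at height 0. We call the vertices of $\T$ \emph{nodes}, and
count each node as a descendant of itself. For each node of height 1,
\emph{label} its $M$ children with the $M$ different pairs
$\{i,i'\}\subset[N]$.

For each set $X$ of leaves of $\T$, the network $G_X$ has the following pieces.
\begin{itemize}
\item There are $N$ disjoint copies $T_1,\dotsc,T_N$ of $\T$. The copy of node
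$g$ in $T_i$ is denoted $g_i$.
\item A vertex $\rho$ is joined to the root of each $T_i$ by a path of $L$
edges, the \emph{stem} of $T_i$.
\item For each leaf $g$ with label $\{i,i'\}$, a path of $L$ edges, called an
\emph{arm}, hangs from each of $g_i$ and $g_{i'}$. The far ends of the arms are
their \emph{tips}. If $g\in X$, these two tips are joined by an edge, called a
\emph{link}.
\item An arbitrary tree, the \emph{padding}, is rooted at the root of $T_1$. It
does not depend on $X$, and serves only to adjust the number of vertices.
\end{itemize}
The vertex set, the IDs and the leader are the same for all $X$, so only the
tips have initial states that depend on $X$. For $0\le j\le r$, a
\emph{level-$j$ edge} is an edge that joins some $g_i$ to its parent in $T_i$,
where $g$ has height $j$.

Let $\Gamma(X)$ be the graph on $[N]$ whose edges are the labels of the leaves
in $X$.

\begin{prop}\label{prop:network}
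The vertex $\rho$ is a cut vertex of $G_X$ if and only if $\Gamma(X)$ is
disconnected. Apart from the padding, $G_X$ has at most $n_0$ vertices, all
within distance $2L+r+1$ of $\rho$.
\end{prop}
\begin{proof}
Only the count needs an argument. We have
$\beta_{j+1}=\beta_jk(\beta_j)\le\beta_j^8$, and so
$NL\le\beta_{r+1}\le(2Lb)^{8^r}$. The trees have at most $2NM^{r+1}$ vertices,
the arms add $2LM^{r+1}$, and the stems with $\rho$ add at most $NL$. As
$M^{r+1}\le N^{2r+2}/4$ and $N\ge4$, the total is at most $(NL)^{2r+3}$. This
is at most $n_0$, because $2r+3\le5^r$.
\end{proof}

\subsection{Switchboards}
We now state the induction hypothesis. It says that every node of height $j$
acts as a switch between two groups of trees, and that no combination of these
switches can be noticed from above for $(j+1)L$ rounds.

\begin{defn}
For $0\le j\le r$, a \emph{level-$j$ switchboard} consists of a partition of
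$[N]$ into \emph{groups} of size $s_j$ and, for each node $g$ of height $j$, a
pair $\pi(g)$ of distinct groups and two sets $X^0_g$ (\emph{off}) and $X^1_g$
(\emph{on}) of leaves descending from $g$. A \emph{setting} is a set
$\bigcup_gX_g^{\sigma(g)}$ with each $\sigma(g)\in\{0,1\}$. We require:
\begin{itemize}
\item[(S1)] For each node of height $j+1$, every pair of groups equals $\pi(g)$
for some child $g$ of that node.
\item[(S2)] The components of $\Gamma(X^0_g)$ are the groups. The graph
$\Gamma(X^1_g)$ has an edge between the two groups of $\pi(g)$. Every leaf in
exactly one of $X^0_g,X^1_g$ has its label inside the union of these two
groups.
\item[(S3)] The messages sent on the level-$j$ edges of $G_X$ in rounds
$1,\dotsc,(j+1)L$ are the same for all settings $X$.
\end{itemize}
\end{defn}

\begin{lmma}\label{lmma:board}
For each $0\le j\le r$ there is a level-$j$ switchboard.
\end{lmma}

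\begin{proof}
For $j=0$ the groups are singletons. For a leaf $g$, let $\pi(g)$ be given by
its label, and let $X^0_g=\varnothing$ and $X^1_g=\{g\}$. Then (S1) and (S2)
are clear. Every tip is at distance at least $L$ from every vertex of the trees
$T_i$, so (S3) follows from Fact \ref{fact:speed}.

Now let $1\le j\le r$ and suppose that we have a level-$(j-1)$ switchboard.
Write $t=jL$ for the last round that it covers. We will express rounds
$t+1,\dotsc,t+L$ as a layered protocol. Its set $U$ of parties is the set of
groups, and its set $\Lambda$ of layers is the set of nodes of height $j$.

For each layer $g$ and each pair $e$ of groups, use (S1) to select a child
$h(g,e)$ of $g$ with $\pi(h(g,e))=e$. Given a graph $H$ on $U$, turn on the
children $h(g,e)$ for the edges $e$ of $H$, and turn off all other children of
$g$. Let $X_g(H)$ be the union of the resulting sets of leaves. An input $\bH$
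thus gives a setting $\bigcup_gX_g(H_g)$ of the old switchboard. By the
\emph{execution on $\bH$} we mean the execution on the network of this setting.

For a group $u$ and a layer $g$, the \emph{cell} $(u,g)$ consists of the
vertices $f_i$ with $i\in u$ and $f$ a descendant of $g$, together with their
arms. The \emph{head} of $u$ consists of the vertices of height greater than
$j$ in the trees $T_i$ with $i\in u$, the stems of these trees without $\rho$,
and the padding if $1\in u$. Each cell of $u$ is joined to the head of $u$ by
$s_{j-1}$ level-$j$ edges. All other edges leaving a cell are links, and all
other edges leaving a head go to $\rho$.

\begin{clm}\label{clm:state}
In the execution on $\bH$, the states of the head vertices after round $t$, and
the messages on level-$j$ edges up to round $t$, do not depend on $\bH$. The
states in cell $(u,g)$ after round $t$ depend only on $\nb(u,H_g)$.
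\end{clm}
\begin{proof}
Delete the level-$(j-1)$ edges and call the resulting components \emph{pieces}.
By (S3), the messages on the deleted edges up to round $t$ do not depend on
$\bH$. So a piece that is the same subgraph for two inputs behaves identically
in both executions up to round $t$. The piece containing $\rho$ is always the
same. It contains all heads and all level-$j$ edges, including their lower ends
$g_i$. This proves the first statement.

Each remaining vertex of cell $(u,g)$ lies in a set $B_h$, where $h$ is a child
of $g$ and $B_h$ consists of the vertices $f_i$ with $i\in u$ and $f$ a
descendant of $h$, together with their arms. The pieces that meet $B_h$ are
determined by whether $h$ is on or off. If $h$ was not selected, it is always
off. If $h=h(g,e)$ with $u\in e$, then $\nb(u,H_g)$ tells us whether it is on.
Finally, let $h=h(g,e)$ with $u\notin e$. By (S2), $X^0_h$ and $X^1_h$ contain
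the same leaves with a label meeting $u$, and all of these labels lie inside
$u$. So $B_h$ is a union of pieces, and they are the same pieces whether $h$ is
on or off.
\end{proof}

Let $\tau_{u,g}(\bH)$ list the messages sent in both directions between cell
$(u,g)$ and the head of $u$ in rounds $t+1,\dotsc,t+L$. It has
$2Lb\,s_{j-1}=\beta_j$ bits.

\begin{clm}\label{clm:protocol}
These transcripts belong to a layered protocol of cost $\beta_j$.
\end{clm}
\begin{proof}
Say that messages from a cell to a head go \emph{up}, and those in the other
direction go \emph{down}. Their senders are vertices of the trees $T_i$, and so
are at distance at least $L$ from $\rho$ and from all tips. By Fact
\ref{fact:speed}, nothing sent by $\rho$ or over a link after round $t$ can
influence them up to round $t+L$. Together with Claim \ref{clm:state}, this
gives two rules for each of the rounds $t+1,\dotsc,t+L$.
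\begin{itemize}
\item[(i)] The messages going up from cell $(u,g)$ are a fixed function of
$\nb(u,H_g)$ and of the messages that went down to this cell in the earlier of
these rounds.
\item[(ii)] The messages going down from the head of $u$ are a fixed function
of the messages that went up to this head in the earlier of these rounds.
\end{itemize}
Let $F_{u,g}(\theta)$ consist of the sets $S\subseteq U\bs\{u\}$ for which rule
(i), applied to $S$ and the downward messages of $\theta$, yields the upward
messages of $\theta$. Then (P1) is immediate.

For (P2), suppose that $\nb(u,H'_g)\in F_{u,g}(\tau_{u,g}(\bH))$ for all $g$.
Assume inductively that all transcripts of $u$ agree in the executions on $\bH$
and $\bH'$ before some round. In that round the downward messages agree by
(ii), and the upward messages agree by (i) and the definition of $F_{u,g}$.
\end{proof}

We have $|U|=\kappa\cdot k(\beta_j)$ with $\kappa=N/s_j\ge2$. Also
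$\beta_j\ge500$, and $|U|\,|\Lambda|\le n_0\le2^b\le2^{\beta_j}$ by Proposition
\ref{prop:network}. Since $\binom\kappa2\le M$, we can choose the indices
$p_g,p'_g$ so that every pair from $[\kappa]$ occurs among the children of each
node of height $j+1$. Apply Lemma \ref{lmma:teams}. Each team gives one new
group, namely the union of the old groups in it, and this has size $s_j$. For a
node $g$ of height $j$, let $\pi(g)$ be the pair of new groups with indices
$p_g,p'_g$, and let
\[
X^0_g=X_g(H^0_g),\qquad X^1_g=X_g(H^1_g).
\]

Condition (S1) holds by the choice of indices. For (S2), note that $H^0_g$ is
not complete, so some child of $g$ is off in $X^0_g$. Hence each old group is
connected in $\Gamma(X^0_g)$. A child that is off adds no edge between
different old groups. A child $h(g,e)$ that is on adds at least one edge
between the two groups of $e$, and none between any other two old groups. So
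the components of $\Gamma(X^0_g)$ correspond to those of $H^0_g$, and by Lemma
\ref{lmma:teams}(a) they are the new groups. The rest of (S2) follows from
Lemma \ref{lmma:teams}(b) and the old (S2).

Finally, the new settings are given by the inputs $(H_g^{\sigma(g)})_g$.
Condition (S3) holds up to round $t$ by Claim \ref{clm:state}. It holds in
rounds $t+1,\dotsc,t+L$ by Lemma \ref{lmma:teams}(c), since every level-$j$
edge joins a cell to a head. This completes the proof of Lemma
\ref{lmma:board}.
\end{proof}

\begin{thm}\label{thm:pair}
There are sets $X,X'$ such that $\rho$ is a cut vertex of $G_X$ and not of
$G_{X'}$, but $\rho$ passes through the same states in both networks during the
first $(r+1)L$ rounds.
\end{thm}
\begin{proof}
A level-$r$ switchboard has exactly two groups, and there are $M\ge2$ nodes of
height $r$. Let $X$ be the setting with all of them off, and $X'$ a setting
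with exactly one on. By (S2), $\Gamma(X)$ has two components and $\Gamma(X')$
is connected, so Proposition \ref{prop:network} gives the first statement.
After the level-$r$ edges are deleted, the component of $\rho$ is the same in
both networks. By (S3), it receives the same messages in both for $(r+1)L$
rounds.
\end{proof}

\subsection{Bounds in Terms of Diameter and Degree}\label{sec:conseq}
\begin{thm}\label{thm:main}
Let $\D\ge8$, $b\ge\max\{250,\log n\}$ and $(\D b)^{40}\le\Delta\le n$. Assume
that $\Delta=n$ or $\D\ge3\log n$. Every deterministic algorithm with $b$-bit
messages by which a designated vertex learns whether it is a cut vertex takes
more than
\[
\Bigl\lfloor\frac\D8\Bigr\rfloor\cdot
\min\Bigl\{\Bigl\lfloor\frac\D8\Bigr\rfloor,\
\log_{40}\frac{\log\Delta}{\log(\D b)}\Bigr\}
\]
rounds on some $n$-vertex graph with diameter at most $\D$ and maximum degree
at most $\Delta$.
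\end{thm}
\begin{proof}
Let $L=\lfloor\D/8\rfloor$ and let $r$ be the integer part of the displayed
minimum. Then $1\le r\le L$ and $n_0\le(\D b)^{40^r}\le\Delta\le n\le2^b$.
Choose the padding so that there are exactly $n$ vertices. Make it a star if
$\Delta=n$, and otherwise a binary tree of height at most $\log n\le\D/3$.

Since $2L+r+1\le4L$ and $L+\D/3\le\D/2$, every vertex is within distance $\D/2$
of $\rho$. The degree bound is trivial when $\Delta=n$, and otherwise all
degrees are at most $M+3\le n_0\le\Delta$. By Theorem \ref{thm:pair}, $\rho$
cannot answer correctly on both $G_X$ and $G_{X'}$ within $(r+1)L$ rounds.
\end{proof}

\begin{cor}\label{cor:asym}
For $8\le\D\le n^{1/50}$, every deterministic cut vertex algorithm with
$O(\log n)$-bit messages takes $\Omega(\D\min\{\D,\log(\log n/\log\D)\})$
rounds on some $n$-vertex graph of diameter at most $\D$.
\end{cor}
\begin{proof}
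For large $n$, Theorem \ref{thm:main} applies with $\Delta=n$ and
$b=\Theta(\log n)$. If $\D\ge b$, then $\log(\D b)\le2\log\D$. If $\D<b$, then
$\log(\log n/\log(\D b))=\Omega(\log\log n)$.
\end{proof}

The graphs $G_X$ have many cut vertices other than $\rho$, but these are easy
to remove. Say that an algorithm \emph{tests biconnectivity} if all vertices
accept when the graph has no cut vertex, and some vertex rejects otherwise.

\begin{cor}
For $\omega(1)\le\D\le n^{o(1)}$, the bound of Corollary \ref{cor:asym} also
holds for deterministically testing biconnectivity of graphs with $2n-1$
vertices and diameter at most $\D$.
\end{cor}
\begin{proof}
Given an $n$-vertex graph $G$ with a designated vertex $\rho$, form $G'$ as
follows. Replace each vertex other than $\rho$ by two adjacent copies, and each
edge by all edges between copies of its ends. The diameter does not grow. No
copy is a cut vertex of $G'$, and $\rho$ is a cut vertex of $G'$ exactly when
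it is one of $G$. The network $G$ can simulate $G'$ round for round with
messages four times as long. Another $\D$ rounds of flooding tell $\rho$
whether any vertex rejected. The lower bound for $\rho$ is $\omega(\D)$ in the
stated range, so it absorbs these extra rounds.
\end{proof}

\section{Distributed Algorithms}\label{sec:upper}
Our algorithms use a breadth-first search tree $T$, whose height $h(T)$ is at
least half the diameter of $G$ and at most $\D$. Let $pre(v)$ be the preorder
number of $v$ and $desc(v)$ its number of descendants. Let $low(v)$ and
$high(v)$ be the least and greatest preorder numbers among the descendants of
$v$ and their non-tree neighbours. These values can all be computed
deterministically in $O(\D)$ rounds \cite[\S6.3]{PT11}, and in the same time
every vertex can learn $n$, $h(T)$ and the maximum degree. The pairs
$(pre,desc)$ suffice to test whether one vertex descends from another.

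\subsection{Finding Cut Vertices Deterministically}
We run Bor\r{u}vka's algorithm on $G\bs x$ for all vertices $x$ at once. As in
\cite{MT16}, each phase merges along several edges per piece. As in the
algorithm of \cite{PP22} for cuts of two vertices, the heavy-light
decomposition \cite{ST83} keeps the congestion low.

For each non-leaf vertex, one child with the most descendants is \emph{heavy}.
The other children, and the edges to them, are \emph{light}. A path from the
root has at most $\lambda:=\min\{h(T),\lfloor\log n\rfloor\}$ light edges. The
\emph{parts} of $x$ are the at most $\Delta$ components of $T\bs x$. There is a
light part for each light child, a heavy part unless $x$ is a leaf, and an
\emph{upper} part unless $x$ is the root. Vertex $x$ maintains a partition of
its parts into \emph{fragments}, as shown in Algorithm \ref{alg}. Adjacency
there refers to edges of $G\bs x$.

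\begin{algorithm}[ht]
\caption{Given an integer $k\ge1$, decide whether $x$ is a cut vertex.}\label{alg}
\begin{algorithmic}[1]
\State Make each part a fragment, and merge the heavy and upper parts if they
are adjacent \label{line:init}
\For{$\lfloor\log_{k+1}\Delta\rfloor+2$ phases}
\State Number the fragments $1,2,\dotsc$
\State Each light part reports the $k$ lowest-numbered other fragments adjacent
to it (all, if fewer) \label{line:report}
\State Merge the fragment of each light part with every fragment that the part
reported
\EndFor
\State Declare $x$ a cut vertex if at least two fragments remain
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
For each integer $k\ge1$, all cut vertices can be found deterministically in
$O((\D+k\lambda)(1+\log\Delta/\log(k+1)))$ rounds. In particular, they can be
found in $O(\D+\D\log\Delta/\log(2+\D/\log n))$ rounds.
\end{thm}
\begin{proof}
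We first show that Algorithm \ref{alg} is correct. Each fragment is connected
in $G\bs x$. Call it \emph{open} if it is not a whole component of $G\bs x$,
and \emph{light} if all its parts are light. Suppose that $R$ is open and light
at the end of a phase. Some part in $R$ was adjacent to another fragment that
it did not report, so it reported $k$ fragments. Thus $R$ contains at least
$k+1$ fragments from the start of the phase, all of them open and light. By
induction, an open light fragment has at least $(k+1)^i$ parts after $i$
phases.

So no open light fragment exists when the last phase starts. If open fragments
remain, there are exactly two, one with the heavy part and one with the upper
part, and they are adjacent. By Line \ref{line:init}, an edge between them has
an end in a light part. That part is adjacent to only one other fragment, so
the last phase merges the two. The final fragments are therefore the components
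of $G\bs x$.

Now we implement the algorithm for all $x$ together. Line \ref{line:init} is
local: with $c$ the heavy child, $x$ tests whether $low(c)<pre(x)$ or
$high(c)\ge pre(x)+desc(x)$. Give a light edge \emph{index} $i$ if it is the
$i$th light edge on its path from the root. Light edges with the same index
have disjoint subtrees below them. Line \ref{line:report} takes three steps.

First, for each light child $c$, vertex $x$ broadcasts to the subtree of $c$
the values $pre(x)$ and $desc(x)$, and the fragment numbers of the part of $c$,
the heavy part and the upper part. Pipelining by index, this takes
$O(\D+\lambda)$ rounds.

Second, each vertex sends its neighbours its preorder number and the at most
$\lambda$ records that it received. Let $v$ lie in a light part of $x$, and let
$w\ne x$ be a neighbour of $v$. If $w$ also lies in a light part of $x$, its
records name its fragment. Otherwise $pre(w)$ shows whether it is in the heavy
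or the upper part. So $v$ knows which other fragments of $x$ it touches.

Third, each vertex $v$ sends its parent $\lambda$ sorted lists, each padded to
length $k$. If $v$ lies below a light edge $\{x,c\}$ of index $i$, then list
$i$ holds the $k$ smallest distinct numbers of fragments of $x$, other than its
own, that its descendants touch. Otherwise list $i$ is blank. Entry $p$ of the
concatenated lists depends only on the data of $v$ and on the first $p$ entries
from each child. A vertex at depth $l$ can therefore send entry $p$ in round
$h(T)-l+p$. After $O(\D+k\lambda)$ rounds, every $x$ has the reports of its
light parts.

This proves the first bound. For the second, take $k=\lceil\D/\lambda\rceil$.
\end{proof}

\begin{cor}\label{cor:threshold}
Let $\D=\D(n)\le n$ tend to infinity, and let messages have $O(\log n)$ bits.
\begin{itemize}
\item[(a)] Cut vertices can be found deterministically in $O(\D)$ rounds on all
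$n$-vertex graphs of diameter at most $\D$ if and only if $\D=n^{\Omega(1)}$.
\item[(b)] Suppose that $\D\ge\log^2n$, and restrict further to graphs of
maximum degree at most $\Delta=\Delta(n)\le n$. Then $O(\D)$ deterministic
rounds suffice if and only if $\Delta=\D^{O(1)}$.
\end{itemize}
\end{cor}
\begin{proof}
In (a), put $\Delta=n$. In both parts the stated condition then says that
$\log\Delta/\log\D$ is bounded. If it is, use Theorem \ref{thm:upper} with
$k=\lceil\D/\log n\rceil$. This is at least $\sqrt\D$ for large $n$, so there
are $O(1)$ phases of $O(\D)$ rounds each.

Otherwise $\log\Delta/\log\D$ tends to infinity along some sequence of values
of $n$. So does $\log\Delta/\log(\D b)$, because $\log b=O(\log\log n)$ in (a)
and $b=O(\D)$ in (b). Along this sequence Theorem \ref{thm:main} applies and
gives a bound of $\omega(\D)$.
\end{proof}

\subsection{Comparison with Randomized Algorithms}
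The next statement is the cut vertex algorithm of Parter and Petruschka
\cite[Theorem 1.1 and \S2]{PP22}. We only account for its time more closely.

\begin{prop}\label{prop:rand}
All cut vertices can be found with probability at least $1-1/n$ in
$O(\D+\polylog n)$ rounds.
\end{prop}
\begin{proof}
That algorithm needs labels for testing ancestry in $T$, and $(pre,desc)$ will
do. Its remaining communication is an exchange of labels between neighbours,
one transfer from each child to its parent, and a constant number of broadcasts
and bitwise-XOR convergecasts on $T$. All strings involved have $\polylog n$
bits. If they are cut into $b$-bit blocks that follow one another in
consecutive rounds, each operation takes $O(\D+\polylog n)$ rounds.
\end{proof}

\begin{cor}
There is a constant $c$ such that, for $\log^cn\le\D\le n^{o(1)}$, finding the
cut vertices of $n$-vertex graphs of diameter at most $\D$ takes $O(\D)$ rounds
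with error probability $1/n$, but $\omega(\D)$ rounds deterministically.
\end{cor}
\begin{proof}
Combine Proposition \ref{prop:rand} with Corollary \ref{cor:asym}.
\end{proof}

\section{Future Work}\label{sec:future}
For $\log^2n\le\D\le n^{1/50}$, the deterministic complexity lies between
$\D\log(\log n/\log\D)$ and $\D\log n/\log\D$, up to constant factors. The
extra logarithm in the lower bound arises because a group of $s$ trees has $s$
times the bandwidth of one tree, so our group sizes grow doubly exponentially.
We suspect that the upper bound is closer to the truth.

Our network spends one level of depth for each $L$ rounds of delay, so it gives
no super-constant bound at constant diameter. Can cut vertices be found
deterministically in time that depends on $\D$ alone?

Finally, the question of \cite{PT11} is still open for randomized algorithms
when $\D$ is below the polylogarithmic term of Proposition \ref{prop:rand}. A
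lower bound there would need a different gadget, since a random checksum of the
links leaving a known group reveals whether a switch is on.

\end{document}
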